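# Estimating the Partially Linear Zero-Inflated Poisson Regression Model When Every Response May Be Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for count regression limit the effect of a small fraction of outliers, but in general they remain biased. This article shows that for a very large class of contaminations the bias can be removed entirely. Each count of a partially linear zero-inflated Poisson (PLZIP) model is passed through an unknown random mechanism, which may depend on the count in any way but not on the covariates. We prove that, unless the mechanism erases the count completely, the regression parameters are identified, including their sign and scale. The minimax rate for the Poisson coefficients is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$, so the parametric exponent is attainable although the parametric rate is not. The estimator keeps its optimality when a further fraction of the sample, covariates included, is replaced arbitrarily. The shape of the nonparametric component is estimated with the optimal exponent. If each count is reported correctly with probability uniformly above one half, its level is also estimable, with minimax rate $\log\log n/\log n$.

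## 1. Introduction

Zero-inflated Poisson regression [1] is the usual tool for counts with more zeros than a Poisson law allows. Its partially linear version (PLZIP), introduced in [2], lets one covariate act nonparametrically. A count $y^*\in\mathbb N_0$ follows this model if
$$
y^*\sim\begin{cases}0&\text{with probability }\varpi,\\ \mathcal P(\lambda)&\text{with probability }1-\varpi,\end{cases}
\qquad \log\lambda=\eta=\mathbf x^\top\beta+m(t),\qquad \operatorname{logit}\varpi=\xi=\mathbf z^\top\gamma .
$$
The covariates are $X=(\mathbf v,\mathbf d,t)$. Here $\mathbf v\in\mathbb R^p$, $p\ge1$, is continuous, and $t\in[0,1]$. The vector $\mathbf d$, which may be absent, takes values in a finite set $\mathcal D$ not contained in an affine hyperplane. We put $\mathbf x=(\mathbf v,\mathbf d)$ and $\mathbf z=(1,\mathbf v,\mathbf d,t)$, with coefficients $\beta=(\beta_v,\beta_d)$ and $\gamma=(\gamma_0,\gamma_v,\gamma_d,\gamma_t)$. A covariate that is missing from one predictor has coefficient zero there. The parameter is $\theta=(\beta,\gamma,m)$, with $m$ continuous.

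Llop, Bergesio and Yao [3] gave the first robust estimator for this model, building on the expectation-solution algorithm of [4], the three-step procedure of [5] and bounded losses such as that of [6]. Their consistency results concern the uncontaminated model, and resistance to outliers is studied by simulation. One of their schemes adds 70 to a tenth of the responses. Like zero inflation itself, this scheme replaces a Poisson count by a random function of it. So do rounding, capping and false zeros, all of which are plausible for the self-reported counts analyzed in [3]. This leads to the question of what can be estimated when nothing is known about that random function.

The available results suggest that the magnitude of $\beta$ is lost. An unknown mechanism produces an unknown link function, and coefficients are then recovered only up to scale [7, 8]. Breunig and Martin [9] treat general monotone errors in the outcome, and need a normalization to fix location and scale. Full identification is known for restricted mechanisms, such as misclassification of a binary response [10, 11], parametric models of under-reporting with suitable restrictions [12], and additive noise independent of the data [13]. Response contamination that depends on the covariates is studied in [14] for the Gaussian linear model.

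The main goal of this article is to show that in Poisson models the magnitude is not lost, and to find the cost of recovering it. We allow an arbitrary covariate-free mechanism acting on all responses, followed by the replacement of a fraction $\varepsilon$ of the sample. With $\delta_n=n^{-1/2}+\varepsilon$, the results are the following.

1. The parameters $\beta$ and $\gamma$ are identified, and $m$ is identified up to a constant. No monotonicity, validation sample or uncorrupted fraction is needed.
2. The minimax rate for $\beta$ is $\delta_n\exp\{\Theta(\log(1/\delta_n)/\log\log(1/\delta_n))\}$.
3. The same estimator attains, for $\gamma$ and for the shape of $m$, the exponents that are optimal when the mechanism is absent.

To our knowledge the first two statements are new even for ordinary Poisson regression. They rest on the fact that the latent response is an integer. Whatever the mechanism, the law of the observed response is an entire function of $\eta$ with period $2\pi\mathrm i$, and this period fixes the unit in which $\eta$ is measured. The closest phenomenon we know is the slower than root-$n$ estimation of the shape parameter in Weibull mixtures [15].

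The paper is organized as follows. Section 2 describes the contamination model and the estimator. Identification is proved in Section 3. Section 4 gives the rates and the lower bounds, and Section 5 gives examples. The longer proofs are in the Appendix.

## 2. Robust estimators for the corrupted PLZIP model

Let $(y_i^*,X_i)$, $1\le i\le n$, be a random sample from the PLZIP model. It is corrupted in two stages. First, each $y_i^*$ is independently replaced by $y_i\in\mathbb N_0$, where
$$P(y=j\mid y^*=k,X)=K(j|k)$$
and $K$ is an unknown stochastic matrix. Second, at most $\varepsilon n$ of the pairs $(y_i,X_i)$ are replaced by arbitrary values, which may depend on the whole sample.

For a sequence $a=(a_k)_{k\ge0}$ in $[0,1]$, define the entire functions
$$f_a(\lambda)=e^{-\lambda}\sum_{k\ge0}a_k\frac{\lambda^k}{k!},\qquad g_a(u)=f_a(e^u)-a_0 .$$
They satisfy
$$|f_a(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda},\qquad g_a(u)=\sum_{k\ge1}c_ke^{ku}\quad\text{with }|c_k|\le 2^k/k!. \tag{1}$$
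The function $g_a$ has period $2\pi\mathrm i$, is bounded on $\mathbb R$ and tends to $0$ at $-\infty$. It is constant only if $a$ is constant. Taking $a_k=\sum_{l\le j}K(l|k)$, the conditional distribution function after the first stage is
$$F_j(X)=P(y\le j\mid X)=a_0+\frac{g_a(\eta)}{1+e^{\xi}}. \tag{2}$$

The estimator uses only the observations with $X_i\in\mathcal X=[0,1]^p\times\mathcal D\times[0,1]$. Any other box for $\mathbf v$ can be used after rescaling. Put
$$D_n=\lceil\log^2(1/\delta_n)\rceil,\qquad N_n=(D_n+1)^p,\qquad h_n^{-1}=\max\{1,\lfloor n/(N_n^6\log n)\rfloor\}.$$
Let $\phi(\mathbf v)\in\mathbb R^{N_n}$ list the orthonormal tensor Legendre polynomials on $[0,1]^p$ of degree at most $D_n$ in each variable. Then $|\phi|\le N_n$ on the cube. Divide $[0,1]$ into bins of length $h_n$. A *cell* consists of one bin together with one value of $\mathbf d$.

**Definition 2.1.** Let $\mathcal M$ be a set of pairs $(\theta,K)$, to be specified in Section 4. The estimator $(\hat\theta_n,\hat K_n)$ is given by the following steps.

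*Step 1.* In each cell $c$ compute
$$G_c=\frac1{nh_n}\sum_{i\in c}\phi(\mathbf v_i)\phi(\mathbf v_i)^\top,\qquad b_{c,j}=\frac1{nh_n}\sum_{i\in c}\phi(\mathbf v_i)\mathbf 1\{y_i\le j\}.$$

*Step 2.* If $G_c\succeq(\kappa/4)I$, with $\kappa$ as in Section 4, define $\hat F_j$ on $c$ as $\phi(\mathbf v)^\top G_c^{-1}b_{c,j}$ clipped to $[-1,2]$. Otherwise set $\hat F_j=0$ on $c$.

*Step 3.* Choose $(\hat\theta_n,\hat K_n)\in\mathcal M$ whose value of
$$Q_n(\theta,K)=\sup_{j,\mathbf v,\mathbf d,T}\ \frac{\big|\int_T(\hat F_j-F_j)(\mathbf v,\mathbf d,t)\,dt\big|}{\sqrt{|T|\log n/n}+\varepsilon}$$
is within $1$ of the infimum over $\mathcal M$. Here $\mathbf v\in[0,1]^p$, and $T$ ranges over the subintervals of $[0,1]$ of positive length.

This is a minimum distance estimator in the sense of [16], with a multiscale distance like that of [17]. The criterion is continuous for the uniform norm on $(F_j)_j$, in which the model is separable, so the choice can be made measurably.

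## 3. Identification

The following lemma is the reason why the scale survives.

**Lemma 3.1.** *Let $a,\tilde a$ be nonconstant sequences in $[0,1]$, and let $r\ne0$ and $c$ be real. If $f_a(e^u)=f_{\tilde a}(e^{ru+c})$ for all real $u$, then $r=1$.*

**Proof of Lemma 3.1.** Write $f=f_a$. The identity extends to complex $u$, and its right side has period $2\pi\mathrm i/r$. Hence $f(\zeta\lambda)=f(\lambda)$ with $\zeta=e^{2\pi\mathrm i/r}$, and $|f|\le1$ on every ray $\zeta^k\mathbb R_+$.

We use the Phragmén–Lindelöf theorem [18]: an entire function of exponential type that is bounded by 1 on the sides of a sector of opening less than $\pi$ is bounded by 1 inside it.

If $\zeta\ne\pm1$, finitely many of the rays divide the plane into such sectors. Then $f$ is bounded, hence constant, which is excluded.

If $\zeta=-1$, take $0<\psi<\pi/2$. On the ray $\arg\lambda=\psi$ we have $|\lambda|-\operatorname{Re}\lambda=\tan(\psi/2)\operatorname{Im}\lambda$. By (1), the function $f(\lambda)e^{\mathrm i\lambda\tan(\psi/2)}$ is bounded by 1 on the rays of arguments $0$, $\psi$ and $\pi$, and therefore on the upper half-plane. Letting $\psi\to0$ gives $|f|\le1$ there. Since $f$ is even, it is again constant.

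Thus $\zeta=1$ and $1/r$ is an integer. By symmetry $r$ is an integer too. If $r=-1$, then $f(\lambda)=f_{\tilde a}(e^c/\lambda)$ is bounded at infinity, hence constant. So $r=1$. ∎

Call $\theta$ *nondegenerate* if $\beta_v\ne0$, $\gamma_v\ne0$, and $\eta$, as a function of $(\mathbf v,t)$, is not an affine function of $\xi$. The last requirement holds whenever $m$ is nonlinear or $\beta_v$ and $\gamma_v$ are not parallel.

**Theorem 3.1.** *Let $\theta,\tilde\theta$ be nondegenerate, and suppose that the distributions $K(\cdot|k)$ are not all equal. If $(\theta,K)$ and $(\tilde\theta,\tilde K)$ give the same conditional law of $y$ on $\mathcal X$, then $\beta=\tilde\beta$, $\gamma=\tilde\gamma$ and $m-\tilde m$ is constant.*

**Proof of Theorem 3.1.** Choose $j$ so that the sequence $a$ in (2) is nonconstant. Write $F=F_j$, $g=g_a$, and likewise $\tilde F$, $\tilde g$. With $\alpha=a_0-\tilde a_0$, put
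$$
\begin{aligned}
H&=(F-\tilde F)(1+e^\xi)(1+e^{\tilde\xi})\\
&=\alpha(1+e^\xi)(1+e^{\tilde\xi})+g(\eta)(1+e^{\tilde\xi})-\tilde g(\tilde\eta)(1+e^\xi).
\end{aligned}\tag{3}
$$
This function is entire in $\mathbf v$, so it vanishes for all $\mathbf v\in\mathbb C^p$. The sequence $\tilde a$ is nonconstant: otherwise $g(\eta)=-\alpha(1+e^\xi)$, and boundedness for real $\mathbf v$ would force $\alpha=0$ and $g=0$.

Fix $\mathbf d$ and consider the convex set $Z=\{(\mathbf v,t)\in\mathbb C^p\times[0,1]:\xi=\mathrm i\pi\}$. We need three facts.

(i) We have $g(\eta)\neq0$ on a nonempty relatively open subset of $Z$.

(ii) There are points $X,X'$ with real $\mathbf v$, equal $\eta$ and different $\xi$.

(iii) If an affine function of $(\mathbf v,t)$ with real coefficients equals a constant $w$ on a nonempty relatively open subset of $Z$, then it is $k\xi+c$ with $k,c$ real and $w=c+\mathrm ik\pi$.

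If $\beta_v$ and $\gamma_v$ are not parallel, then (ii) is clear and $\eta$ is nonconstant on $Z$. If $\beta_v=r\gamma_v$, then $\eta=r\xi+\mu(t)$ with $\mu$ nonconstant, and the same two conclusions follow. So $\eta(Z)$ is connected and is not a single point. As the zeros of $g$ are isolated, (i) holds. In (iii), the function is constant on all of $Z$ by convexity, so its gradient in $\mathbf v$ is $k\gamma_v$ with $k$ real. After subtracting $k\xi$ it depends only on $t$, and it is constant because every $t$ occurs in $Z$.

On the set in (i), equation (3) gives $e^{\tilde\xi}=-1$. By (iii), $\tilde\xi=k\xi$ for an odd integer $k$. Since $\tilde\gamma_v=k\gamma_v$, the same $k$ serves for every $\mathbf d$, and so $\tilde\gamma=k\gamma$. By symmetry $k=\pm1$.

Suppose $k=-1$. Then $g(\eta)+\alpha=e^\xi\{\tilde g(\tilde\eta)-\alpha\}$. Translate the two points of (ii) by the same real vector in $\mathbf v$. The left side takes equal values at the translated points, so for all real $u$,
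$$e^{\xi(X)}\{\tilde g(\tilde\eta(X)+u)-\alpha\}=e^{\xi(X')}\{\tilde g(\tilde\eta(X')+u)-\alpha\}.$$
The supremum of $|\tilde g-\alpha|$ over $\mathbb R$ is finite and positive. Taking suprema gives $\xi(X)=\xi(X')$, a contradiction.

Hence $\tilde\gamma=\gamma$ and $\alpha(1+e^\xi)+g(\eta)-\tilde g(\tilde\eta)=0$. Boundedness gives $\alpha=0$, so $f_a(e^\eta)=f_{\tilde a}(e^{\tilde\eta})$. The vectors $\beta_v$ and $\tilde\beta_v$ are parallel, since otherwise $\eta$ could vary with $\tilde\eta$ fixed. Lemma 3.1 now gives $\beta_v=\tilde\beta_v$.

Finally, $g(u)=\tilde g(u+b)$ for every value $b$ of $\mathbf d^\top(\tilde\beta_d-\beta_d)+\tilde m(t)-m(t)$. Two different values would give $\tilde g$ a real period, which is impossible for a nonconstant function with a limit at $-\infty$. So $b$ is constant, and the theorem follows. ∎

**Remark 3.1.** The constant in $m$ cannot be recovered in general, because multiplying $\lambda$ by $e^b>1$ is undone by binomial thinning. The requirement that $\eta$ is not affine in $\xi$ cannot be dropped either. The choices $\xi=\eta$, $a_k=\mathbf 1\{k=2\}$ and $\tilde\xi=-\eta$, $\tilde a_k=\frac12\mathbf 1\{k=1\}$ give the same function (2).

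There is no analogue of Theorem 3.1 in Gaussian regression, even with known variance. There, shrinking the response and adding noise changes only the scale of the regression function.

## 4. Asymptotic properties

Fix $s\ge1/2$ and $0<\kappa\le1/4$. We consider the following conditions.

- **C1.** On $\mathcal X$, the law of $X$ has a density between $\kappa$ and $1/\kappa$, with respect to Lebesgue measure in $(\mathbf v,t)$ and counting measure in $\mathbf d$.
- **C2.** The norms $|\beta|$, $|\gamma|$ and the Hölder norm of order $s$ of $m$ are at most $1/\kappa$.
- **C3.** We have $|\beta_v|\ge\kappa$, $|\gamma_v|\ge\kappa$ and
$$\inf_{r,c\in\mathbb R}\ \sup_{(\mathbf v,t)\in[0,1]^{p+1}}|\mathbf v^\top\beta_v+m(t)-r(\mathbf v^\top\gamma_v+\gamma_tt)-c|\ge\kappa .$$
- **C4.** There are $j$ and $k\le1/\kappa$ with $|P(y\le j\mid y^*=k)-P(y\le j\mid y^*=0)|\ge\kappa$.
- **C5.** $K(k|k)\ge\frac12+\kappa$ for all $k$.

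In C2, $m$ has $\lceil s\rceil-1$ derivatives, the last of which is Hölder continuous with exponent $s-\lceil s\rceil+1$. Conditions C2 and C3 define a set $\Theta_\kappa$ that is compact when $m$ is given the uniform norm. Conditions C3 and C4 are uniform versions of the hypotheses of Theorem 3.1. In particular, every matrix whose distributions $K(\cdot|k)$ are not all equal satisfies C4 for some $\kappa$. Condition C5 implies C4 and is used only for the level of $m$. The set $\mathcal M$ consists of the pairs satisfying C2–C4, and also C5 when C5 is assumed.

Positive constants $c,C$ depend only on $p,\mathcal D,s,\kappa$ and may change from line to line. Define the nonincreasing function
$$L(\delta)=\frac{\log(e^e/\delta)}{\log\log(e^e/\delta)}\quad(0<\delta\le1),\qquad L(\delta)=e\quad(\delta>1),$$
and put $L_n=L(\delta_n)$. We write $A\lessapprox\delta$ when $|A|\le\delta e^{CL(\delta)}$. Since $L$ is nonincreasing, $A\lessapprox\delta e^{CL(\delta)}$ implies $A\lessapprox\delta$. Two consequences of Stirling's formula will be used:
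$$\lfloor L(\delta)/2\rfloor!\le C\delta^{-1/2},\qquad B^{D+1}/D!\le\delta^2\quad\text{for }D\ge C_BL(\delta). \tag{4}$$
Finally, let $\operatorname{osc}(m)=\sup m-\inf m$. For a function $G$ on $\mathcal X$, let
$$\|G\|_*=\sup_{(\mathbf v,\mathbf d,\tau)\in\mathcal X}\Big|\int_0^\tau G(\mathbf v,\mathbf d,t)\,dt\Big|\le\|G\|_\infty .$$

**Lemma 4.1.** *Assume C1 and C2, and let $\delta_n$ be small enough. With probability at least $1-n^{-2}$, the true pair satisfies $Q_n(\theta,K)\le CN_n^5$ for every choice of the replaced observations.*

**Lemma 4.2.** *Let $(\theta,K)$ and $(\tilde\theta,\tilde K)$ satisfy C2–C4.*

*(a) If $\sup_j\|F_j-\tilde F_j\|_*\le\delta$, then $|\beta-\tilde\beta|+|\gamma-\tilde\gamma|\lessapprox\delta$.*

*(b) If $\sup_j\|F_j-\tilde F_j\|_\infty\le\delta$, then $\operatorname{osc}(m-\tilde m)\lessapprox\delta$.*

*(c) If, in (b), both matrices also satisfy C5, then $\|m-\tilde m\|_\infty\le C/L(\delta)$.*

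Both lemmas are proved in the Appendix.

**Theorem 4.1.** *Assume C1–C4, $n\ge2$ and $0\le\varepsilon<1$. Let $\rho_n=n^{-s/(2s+1)}+\varepsilon^{s/(s+1)}$. With probability at least $1-n^{-2}$, for every choice of the replaced observations:*

*(a) $|\hat\beta_n-\beta|+|\hat\gamma_n-\gamma|\le\delta_ne^{CL_n}$;*

*(b) $\operatorname{osc}(\hat m_n-m)\le\rho_ne^{CL_n}$;*

*(c) under C5, $\|\hat m_n-m\|_\infty\le C/L_n$.*

**Proof of Theorem 4.1.** The parameters are bounded, so we may assume that $\delta_n$ is small. Let $\tilde F_j$ be the functions (2) for $(\hat\theta_n,\hat K_n)$. By Lemma 4.1 and the triangle inequality,
$$\Big|\int_T(F_j-\tilde F_j)\,dt\Big|\le CN_n^5\big(\sqrt{|T|\log n/n}+\varepsilon\big) \tag{5}$$
for all $j,\mathbf v,\mathbf d,T$. The function $x\sqrt{\log(1/x)}$ is increasing near $0$, so $\sqrt{\log n/n}\le C\delta_n\sqrt{\log(1/\delta_n)}$. Also, $N_n$ is bounded by a power of $\log(1/\delta_n)$. Hence $\|F_j-\tilde F_j\|_*\lessapprox\delta_n$, and Lemma 4.2(a) gives (a).

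As a function of $t$, the difference $F_j-\tilde F_j$ has bounded Hölder norm of order $s$. On an interval of length $b$ it is therefore within $Cb^s$ of a polynomial $P$ of degree less than $\lceil s\rceil$. By scaling and equivalence of norms, $\sup|P|\le Cb^{-1}\sup_T|\int_TP|$, where $T$ ranges over the subintervals. Taking $b=\rho_n^{1/s}$ and using (5),
$$\|F_j-\tilde F_j\|_\infty\le Cb^s+CN_n^5\Big(\sqrt{\frac{\log n}{nb}}+\frac\varepsilon b\Big)\le\rho_ne^{CL_n}.$$
Since $\delta_n\le\rho_n\le2\delta_n^{1/3}$, the right side lies between $\delta_n$ and $\delta_n^{1/4}$. Parts (b) and (c) follow from Lemma 4.2 and $L(\delta_n^{1/4})\ge cL_n$. ∎

The factor $e^{CL_n}$ is $\delta_n^{-o(1)}$. The next theorem shows that it cannot be removed, even if only a small fixed share of the counts is misreported.

**Theorem 4.2.** *Suppose that $\Theta_{2\kappa}$ is nonempty. Fix a law of $X$ concentrated on $\mathcal X$ and a number $0<\sigma\le1/4$. There is $c>0$, depending also on $\sigma$, for which the following holds when $\delta_n$ is small. For every estimator,*
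$$\sup P\big(|\hat\beta-\beta|\ge\delta_ne^{cL_n}\big)\ge\tfrac14,\qquad \sup P\big(\|\hat m-m\|_\infty\ge c/L_n\big)\ge\tfrac14 .$$
*The suprema are over $\theta\in\Theta_\kappa$, over matrices with $K(k|k)\ge1-\sigma$ for all $k$, and over rules for replacing at most $\varepsilon n$ observations.*

The proof of Theorem 4.2 is given in the Appendix. With $\varepsilon=0$, the two theorems give the rates stated in the abstract.

**Remark 4.1.** The exponents for $\gamma$ and for the shape of $m$ are optimal even when $K$ is the identity. A shift of $\gamma_0$ by $b$ has $\chi^2$ distance $O(b^2)$ and total variation distance $O(b)$. For a bump in $m$ of width $b$ and height $cb^s$, these distances are $O(b^{2s+1})$ and $O(b^{s+1})$. The two-point argument of the Appendix then gives lower bounds of order $\delta_n$ and $\rho_n$.

**Remark 4.2.** A constant inflation probability can be absorbed into $K$. In that case Theorems 3.1, 4.1 and 4.2 hold for $\beta$ and $m$, with nondegeneracy reduced to $\beta_v\ne0$ and C3 reduced to $|\beta_v|\ge\kappa$. In the proofs one replaces $e^\xi$ by $0$ and omits the steps that determine $\gamma$ and $\alpha$. This covers ordinary Poisson regression.

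**Remark 4.3.** Knowledge of $\varepsilon$ can be avoided by Lepski's method [19]. For each $\varepsilon=k/n$, form the ball around $(\hat\beta_n,\hat\gamma_n)$ given by Theorem 4.1(a). Take the smallest $k_0$ for which the balls with $k\ge k_0$ have a common point, and return such a point. With probability at least $1-1/n$, all balls with $k$ at least the true number of replacements contain the true value. The error bound then at most doubles.

## 5. Examples

The following mechanisms are covered, and the estimator is not told which of them is present.

*Additive outliers.* Let $y=y^*+U$, with $U\in\mathbb N_0$ independent of $(y^*,X)$. The response contamination simulated in [3] corresponds to $U=70$ with probability $0.1$, and $U=0$ otherwise. It satisfies C5, so $\beta$, $\gamma$ and $m$ are all estimated consistently. The scheme of [3] that also moves the covariates belongs to the second stage of our model.

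*Survey errors.* Counts may be rounded, capped, or reported as zero with a probability that depends on the true count. All of these may occur together.

*Unknown recoding.* Only a binary variable, with an unknown and possibly nonmonotone relation to the count, may be recorded. The rate ratios for the latent count are still estimated at rate $n^{-1/2+o(1)}$.

*Overdispersion.* Suppose the Poisson mean is $V\lambda$, where $0<V\le V_{\max}$ is independent of $X$ and has an unknown law. This is a random binomial thinning of a count with mean $V_{\max}\lambda$, so it is described by a matrix $K$.

## 6. Conclusions

In the PLZIP model, corruption of the response that does not depend on the covariates need not cause any asymptotic bias in the regression parameters, even if it affects every observation. Its cost for $\beta$ is a factor $\exp\{\Theta(\log n/\log\log n)\}$ in the rate. Outliers of any other kind can be handled at the same time, with an error almost linear in their proportion.

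These results describe what is statistically possible. They rely on the exact form of the latent model and on a continuous covariate. The constants are obtained by compactness and may be large, and we do not claim an efficient algorithm for Step 3.

## Appendix

We begin with two auxiliary lemmas. The first uses a growth inequality for exponential sums of the Turán–Tijdeman type [20], whose proof we include.

**Lemma A.1.** *Let*
$$E(\mathbf v)=\sum_{l=1}^8\sum_{k\ge0}c_{lk}\exp\{(\mathbf b_l+k\mathbf b_l')^\top\mathbf v\},$$
*where $\mathbf b_l,\mathbf b'_l$ are real vectors of norm at most $B$ and $|c_{lk}|\le B^{k+1}/k!$. If $|E|\le\delta$ on $[0,1]^p$, then $E\lessapprox\delta$ on $\{\mathbf v\in\mathbb C^p:|\mathbf v|\le R\}$. The constant depends only on $B,R,p$.*

**Proof of Lemma A.1.** Assume $R\ge1$. First consider $P(w)=\sum_{j\le N}c_je^{\mu_jw}$, with real $\mu_j$ and $|\mu_j|\le N$. Let $M(\rho)=\max_{|w|\le\rho}|P(w)|$. Cauchy's estimate gives
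$$\Big|\sum_jc_j\mu_j^k\Big|=|P^{(k)}(0)|\le N^kM(1),\qquad k<N.$$
Expanding the product, $|\sum_jc_j\prod_{i\le l}(\mu_j-\mu_i)|\le(2N)^lM(1)$ for $l<N$.

Now write $e^{\mu_jw}$ by Newton's interpolation formula for $\mu\mapsto e^{\mu w}$ at the nodes $\mu_1,\dots,\mu_N$. The divided difference of order $l$ has modulus at most $|w|^le^{N|w|}/l!$. Summing over $l$ gives $M(\rho)\le e^{3N\rho}M(1)$.

By the two-constants theorem [21], there is $\omega=\omega(R)\in(0,1)$ such that every entire function satisfies
$$M(R)\le\big(\max_{[0,1]}|P|\big)^\omega M(2R)^{1-\omega}.$$
Since $M(2R)\le e^{6NR}M(R)$, it follows that $M(R)\le e^{CN}\max_{[0,1]}|P|$.

By (4), truncating $E$ at $k\le CL(\delta)$ changes it by at most $\delta$ on the polydisc of radius $R$. In each coordinate the truncated sum has the form of $P$, with $N\le CL(\delta)$. Applying the last inequality to one coordinate at a time proves the lemma. ∎

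Let $\mathcal A$ be the set of sequences in $[0,1]$ with $\max_{k\le1/\kappa}|a_k-a_0|\ge\kappa$. It is compact in the product topology, and $a\mapsto g_a$ is continuous for locally uniform convergence.

**Lemma A.2.** *Let $\mathcal G$ consist of the functions $\bar g(u)=\int g_a(u+w)\,\nu(dw)$, where $a\in\mathcal A$ and $\nu$ is a probability measure on $[-B,B]$. There are $c,h_0>0$, depending on $B$ and $\kappa$, such that*
$$\max_{0\le u\le1}|\bar g(u+h)-\bar g(u)-Ae^{ru}|\ge c|h|$$
*for all $\bar g\in\mathcal G$, $A\in\mathbb C$ and $r\in[-B,B]$, whenever $h\in[-B,B]$, or $h\in\mathbb C$ and $|h|\le h_0$.*

**Proof of Lemma A.2.** The family $\mathcal G$ is compact for locally uniform convergence. Its members are bounded on $\mathbb R$ and vanish at $-\infty$. They are nonconstant, because averaging multiplies each coefficient in (1) by a positive number.

Let $\Gamma(u)=\{\bar g(u+h)-\bar g(u)\}/h$, with $\Gamma=\bar g'$ when $h=0$. The distance in $C[0,1]$ from $\Gamma$ to the multiples of $e^{ru}$ is continuous in $(\bar g,h,r)$. Suppose that it vanishes for a real $h$, so that $\Gamma=Ae^{ru}$ on $\mathbb R$. If $h\ne0$, then $\Gamma$ is bounded and vanishes at $-\infty$, so $A=0$ and $\bar g$ has a real period. If $h=0$, then $\bar g$ is constant or unbounded. Both cases are impossible.

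By compactness, the distance is bounded below for $h\in[-B,B]$. By uniform continuity, it is also bounded below for small complex $h$. ∎

**Proof of Lemma 4.2.** We may assume that $\delta$ is small. Take $j$ from C4 for $K$, so that $a\in\mathcal A$, and use the notation of (3). Integration by parts shows that $\|GW\|_*\le C\|G\|_*$ when $W$ and $\partial_tW$ are bounded.

*The parameter $\gamma$.* Let $\Phi(\mathbf v,\mathbf d,\tau)=\int_0^\tau H\,dt$. Let $S_R$ be the supremum of $|\Phi|$ over complex $\mathbf v$ with $|\mathbf v|\le R$ and all $\mathbf d,\tau$. On the cube, $|\Phi|\le C\delta$. By (1), $\Phi$ has the form required in Lemma A.1, so $S_R\lessapprox\delta$ for each fixed $R$. It is therefore enough to prove that, for some $R$,
$$|\gamma-\tilde\gamma|\le RS_R\qquad\text{for all }\theta,\tilde\theta\in\Theta_\kappa,\ a\in\mathcal A,\ \tilde a\in[0,1]^{\mathbb N_0}. \tag{6}$$

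Suppose that (6) fails for each $R=1,2,\dots$, and index the counterexamples by $R$. Along a subsequence all parameters converge, and $(\tilde\gamma_R-\gamma_R)/|\tilde\gamma_R-\gamma_R|$ tends to a unit vector $\dot\gamma$. For the limit parameters $H=0$. The proof of Theorem 3.1, which uses a single $j$, then shows that $\tilde\gamma_R-\gamma_R\to0$.

Fix $\mathbf d$. The set $Z$ of the limit parameters is the union of the paths
$$\mathbf v(t)=\mathbf v_0-t\gamma_t\gamma_v/|\gamma_v|^2,\qquad(\mathbf v_0,0)\in Z.$$
Each of them is a limit of paths $\mathbf v_R(t)$ of the same form on which $\xi_R=\mathrm i\pi$. Along these,
$$\frac d{dt}\Phi_R(\mathbf v_R(t),\mathbf d,t)=H_R+\nabla_{\mathbf v}\Phi_R^\top\,\mathbf v_R',\qquad H_R=g_R(\eta_R)\big(1-e^{\mathbf z^\top(\tilde\gamma_R-\gamma_R)}\big).$$
Cauchy's estimate bounds the gradient by $CS_R$ for large $R$. Hence, along the path,
$$\Big|\int_0^\tau H_R\,dt\Big|\le CS_R=o(|\tilde\gamma_R-\gamma_R|).$$
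Dividing and passing to the limit gives $\int_0^\tau g(\eta)\,\mathbf z^\top\dot\gamma\,dt=0$ for every path and every $\tau$. Thus $g(\eta)\mathbf z^\top\dot\gamma=0$ on $Z$. Facts (i) and (iii), with $w=0$, show that $\mathbf z^\top\dot\gamma$ vanishes for all $(\mathbf v,t)$. This holds for every $\mathbf d$, so $\dot\gamma=0$. The contradiction proves (6).

*The parameter $\beta_v$.* Replacing $\tilde\gamma$ by $\gamma$ changes $\tilde F$ by an amount $\lessapprox\delta$. After this replacement, multiply $F-\tilde F$ by $1+e^\xi$ and integrate over $t\in[0,1]$. The result is
$$E_{\mathbf d}(\mathbf v)=\alpha+A_{\mathbf d}e^{\mathbf v^\top\gamma_v}+g_1(\mathbf x^\top\beta)-g_2(\mathbf x^\top\tilde\beta),$$
where $A_{\mathbf d}$ is a bounded constant, $g_1(u)=\int_0^1g(u+m(t))\,dt$ and $g_2(u)=\int_0^1\tilde g(u+\tilde m(t))\,dt$. By Lemma A.1, $E_{\mathbf d}\lessapprox\delta$ on bounded subsets of $\mathbb C^p$.

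Let $\mathbf e$ be either $\tilde\beta_v/|\tilde\beta_v|^2$ or a unit vector orthogonal to $\tilde\beta_v$. Put $h=2\pi\mathrm i\,\mathbf e^\top(\beta_v-\tilde\beta_v)$. Since $\mathbf e^\top\tilde\beta_v\in\{0,1\}$, periodicity gives
$$E_{\mathbf d}(\mathbf v+2\pi\mathrm i\mathbf e)-E_{\mathbf d}(\mathbf v)=g_1(\mathbf x^\top\beta+h)-g_1(\mathbf x^\top\beta)+A'e^{\mathbf v^\top\gamma_v}$$
for a constant $A'$. Compactness and the proof of Theorem 3.1 show that $|\beta-\tilde\beta|\to0$ uniformly as $\delta\to0$, so $|h|\le h_0$. Take $\mathbf v=u\beta_v/|\beta_v|^2$ and $r=\beta_v^\top\gamma_v/|\beta_v|^2$. Lemma A.2 gives $h\lessapprox\delta$ for each such $\mathbf e$. Hence $\beta_v-\tilde\beta_v\lessapprox\delta$.

*The parameter $\beta_d$.* We may now replace $\tilde\beta_v$ by $\beta_v$ in $E_{\mathbf d}$. Evaluating at $\mathbf v=(u-\mathbf d^\top\tilde\beta_d)\beta_v/|\beta_v|^2$ gives
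$$\alpha+A''_{\mathbf d}e^{ru}+g_1\big(u+\mathbf d^\top(\beta_d-\tilde\beta_d)\big)-g_2(u)\lessapprox\delta,\qquad 0\le u\le1 .$$
Subtract these relations for $\mathbf d$ and $\mathbf d'$. Lemma A.2 gives $(\mathbf d-\mathbf d')^\top(\beta_d-\tilde\beta_d)\lessapprox\delta$. The differences $\mathbf d-\mathbf d'$ span the space, so (a) is proved.

*The shape of $m$.* Under the hypothesis of (b), part (a) allows us to replace $(\tilde\beta,\tilde\gamma)$ by $(\beta,\gamma)$. For fixed $(\mathbf d,t)$, apply Lemma A.1 to $(F-\tilde F)(1+e^\xi)$. Evaluating at $\mathbf v=(u-\mathbf d^\top\beta_d-\tilde m(t))\beta_v/|\beta_v|^2$ gives
$$\alpha+A_te^{ru}+g\big(u+m(t)-\tilde m(t)\big)-\tilde g(u)\lessapprox\delta,\qquad 0\le u\le1 .$$
Subtracting these relations for two values of $t$ and using Lemma A.2 proves (b).

*The level of $m$.* Let $b=\tilde m(0)-m(0)$. By (b), it is enough to show $|b|\le C/L(\delta)$, and by symmetry we may assume $b>0$. From now on, let $a,\tilde a$ correspond to $j=\lfloor L(\delta)/2\rfloor$.

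By (a) and (b), replacing $\tilde\theta$ by $(\beta,\gamma,m+b)$ changes $\tilde F_j$ by an amount $\lessapprox\delta$. Lemma A.1 then gives
$$\alpha(1+e^\xi)+g(\eta)-\tilde g(\eta+b)\lessapprox\delta$$
for bounded complex $\mathbf v$. The two points in fact (ii) persist under small changes of $\theta$, after moving one of them slightly in the direction $\beta_v$. By compactness, they can be chosen in a fixed bounded set with $|e^{\xi(X)}-e^{\xi(X')}|\ge c$. Comparing the display at these points gives $\alpha\lessapprox\delta$. Therefore, with $\vartheta=e^{-b}$,
$$f_a(\vartheta\lambda)-f_{\tilde a}(\lambda)\lessapprox\delta\qquad\text{for }|\lambda|=1.$$

By Poisson thinning, $f_a(\vartheta\lambda)=f_{a'}(\lambda)$, where $a'_k=E\,a_{W_k}$ and $W_k\sim\mathrm{Bin}(k,\vartheta)$. Cauchy's estimate gives $|a'_k-\tilde a_k|\le k!\,\delta e^{CL(\delta)}$. By (4), this is at most $\kappa/2$ for $k=j,j+1$ and small $\delta$. Condition C5 gives $\tilde a_j-\tilde a_{j+1}\ge2\kappa$. Hence
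$$\kappa\le|a'_j-a'_{j+1}|\le d_{TV}(W_j,W_{j+1})\le\max_lP(W_j=l)\le\frac{C}{\sqrt{j\vartheta(1-\vartheta)}}.$$
The third inequality holds because the law of $W_{j+1}$ is a mixture of those of $W_j$ and $W_j+1$, and the binomial law is unimodal. Since $b$ is bounded, it follows that $b\le C/j$. This proves (c). ∎

**Proof of Lemma 4.1.** Write $N=N_n$ and $h=h_n$. For small $\delta_n$ we have $N^6\log n\le nh\le2N^6\log n$. We first consider the sample before any observation is replaced.

*Gram matrices.* The matrix Chernoff inequality [22] states the following. Let $G$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, with $\mu_1I\preceq EG\preceq\mu_2I$. Then $\frac12\mu_1I\preceq G\preceq2\mu_2I$ except with probability at most $2Ne^{-\mu_1/(8R)}$.

By C1, it applies to $G_c$ with $\mu_1=\kappa$, $\mu_2=1/\kappa$ and $R=N^2/(nh)$. So with probability at least $1-n^{-2}/2$, every cell satisfies $(\kappa/2)I\preceq G_c\preceq(2/\kappa)I$. One basis function is the constant 1, so each cell then contains at most $2nh/\kappa$ points. We condition on covariates with these properties.

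*Bias.* The unclipped fit in a cell is $\sum_iw_i(\mathbf v)\mathbf 1\{y_i\le j\}$. The weights reproduce the span of $\phi$ and satisfy $\sum_i|w_i|\le CN^2$.

By (2), $F_j(\cdot,\mathbf d,t)$ is analytic and uniformly bounded on a fixed complex neighbourhood of the cube. Truncating its Chebyshev series therefore approximates it from the span of $\phi$ with error at most $Ce^{-cD_n}\le\delta_n$. Since $s\ge1/2$, it varies by at most $Ch^{1/2}$ as $t$ moves in a bin. The conditional bias is thus everywhere at most
$$CN^2(\delta_n+h^{1/2})\le CN^5\big(\sqrt{\log n/n}+\varepsilon\big). \tag{7}$$

*Noise.* Let $Y_{ij}=\mathbf 1\{y_i\le j\}-F_j(X_i)$. For fixed real weights $u_i$,
$$P\Big(\sup_j\Big|\sum_iu_iY_{ij}\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{8\sum_iu_i^2}\Big). \tag{8}$$
Indeed, after symmetrization and ordering of the $y_i$, the supremum is bounded by a maximum of partial sums with independent random signs. Lévy's inequality [23] then bounds its moment generating function at $\ell>0$ by $4\exp(2\ell^2\sum_iu_i^2)$, which gives (8).

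If $T$ is an interval made of whole bins, the integral of the noise over $T$ is
$$\phi(\mathbf v)^\top\,\frac1n\sum_{c}G_c^{-1}\sum_{i\in c}\phi(\mathbf v_i)Y_{ij},$$
where $c$ runs over the cells of $T$ with the given $\mathbf d$. Each coordinate of the vector multiplying $\phi(\mathbf v)$ has the form in (8), with $\sum_iu_i^2\le CN^2|T|/n$. Take a union bound over coordinates, intervals and $\mathbf d$. With probability at least $1-n^{-2}/2$, all these integrals are at most
$$CN^{5/2}\sqrt{|T|\log n/n}. \tag{9}$$
The noise is constant in $t$ within a bin, so (9) extends to parts of a bin, and hence to all intervals.

For a single bin, (9) shows that the noise is pointwise at most $CN^{-1/2}$. This bound and (7) tend to zero with $\delta_n$, so clipping has no effect. Together, (7) and (9) prove the claim for the sample without replacements.

*Replacements.* Let $nh\,e_c$ be the number of points removed from or added to the cell $c$, so that $\sum_che_c\le2\varepsilon$. The matrix $G_c$ changes by at most $N^2e_c$ in norm. The vector $b_{c,j}$, whose original norm is at most $CN$, changes by at most $Ne_c$.

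If $N^2e_c\le\kappa/4$, the new matrix still passes the test in Step 2, and the fit changes by at most $CN^4e_c$. Otherwise the clipped fit changes by at most $3\le CN^2e_c$. Every integral of $\hat F_j$ therefore changes by at most $CN^4\varepsilon$. ∎

**Proof of Theorem 4.2.** We use Le Cam's two-point method. Let $P$ and $\tilde P$ be two laws of $(y,X)$. We claim that the observed samples can be made to have total variation distance at most $1/2$ if
$$\chi^2(\tilde P,P)\le\frac1{2n}\qquad\text{or}\qquad d_{TV}(P,\tilde P)\le\frac12\max(1/n,\varepsilon). \tag{10}$$
For the bounds involving $n$, this follows by tensorization. If $d_{TV}(P,\tilde P)\le\varepsilon/2$, couple the two samples maximally, and replace the first by the second whenever they differ in at most $\varepsilon n$ places. By Markov's inequality this fails with probability at most $1/2$. Under (10), therefore, every estimator errs by at least half the distance between the two parameters, with probability at least $1/4$ under one of them.

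Fix $\theta\in\Theta_{2\kappa}$, and let $[\lambda_-,\lambda_+]\subset(0,\infty)$ contain the values of $\lambda$ on $\mathcal X$.

*The bound for $\beta$.* Let $p_j(\lambda)$ be the Poisson probabilities and $\nu_j=2^{-j-1}$. For $0<h\le1$, the first pair is
$$\theta_h=((1+h)\beta,\gamma,(1+h)m)\in\Theta_\kappa,\qquad K(j|k)=(1-\sigma)\mathbf 1\{j=k\}+\sigma\nu_j.$$
We construct $\tilde K$ so that $(\theta,\tilde K)$ gives almost the same law. The construction represents a polynomial as a Poisson transform, a device used in [24]. Put
$$\varphi_j(\lambda)=(1-\sigma)\,\lambda^{-1}e^\lambda\{p_j(\lambda^{1+h})-p_j(\lambda)\}.$$
These functions are analytic near the closed disc with centre $\lambda_+$ and radius $\lambda_+-\lambda_-/2$. On this disc,
$$|\varphi_j|\le hC^{j+1}/j!\le C'h\nu_j,\qquad\sum_j\varphi_j=0.$$

Let $T_j(\lambda)=\sum_{k=1}^Db_{jk}\lambda^{k-1}$ be the Taylor polynomial of $\varphi_j$ at $\lambda_+$ of degree $D-1$. Put $\varrho=(\lambda_+-\lambda_-)/(\lambda_+-\lambda_-/2)<1$. Cauchy's estimates and linearity give
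$$|\varphi_j-T_j|\le Ch\nu_j\varrho^D\ \text{ on }[\lambda_-,\lambda_+],\qquad|b_{jk}|\le C^Dh\nu_j,\qquad\sum_jb_{jk}=0 .$$
Define $\tilde K(j|k)=K(j|k)+k!\,b_{jk}$ for $1\le k\le D$, and $\tilde K(j|k)=K(j|k)$ otherwise.

Choose $D=\lfloor L_n/2\rfloor$ and $h=c\delta_n\varrho^{-D}$. By (4), $D!\,C^Dh\le\delta_n^{1/2}e^{CL_n}$, which is below $\sigma$ for small $\delta_n$. So $\tilde K$ is a stochastic matrix, and $\tilde K(k|k)\ge1-\sigma$ for all $k$.

The conditional probabilities of $\{y=j\}$ under the two pairs differ by
$$(1-\varpi)\lambda e^{-\lambda}|\varphi_j(\lambda)-T_j(\lambda)|\le Cc\,\delta_n\nu_j,$$
and the first of them is at least $\sigma\nu_j$. For small $c$, the likelihood ratio is thus within $\delta_n/4$ of 1. Since $\delta_n\le2\max(n^{-1/2},\varepsilon)$, condition (10) holds. The two values of $\beta$ are at distance $h|\beta|\ge2\delta_ne^{c'L_n}$ for some $c'>0$ and small $\delta_n$. This proves the first bound.

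*The bound for $m$.* Let $D=\lceil CL_n\rceil$ and $b=\sigma/D$. The first pair is $\theta$ with the identity matrix. The second is $(\beta,\gamma,m+b)$ with the matrix $\tilde K$ that replaces a count $k\le D$ by a $\mathrm{Bin}(k,e^{-b})$ variable and leaves larger counts unchanged. Then $\tilde K(k|k)\ge e^{-\sigma}\ge1-\sigma$.

If all counts were thinned, the two laws would coincide. Their total variation distance is therefore at most $P(y^*>D)$ under the second pair. By (4), this is at most $\delta_n^2/8$ when $C$ is large. So (10) holds, and the two functions are at distance $b\ge c/L_n$. ∎
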